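# On the Stability of Partially Perturbed Linear Systems with a Convex Constraint Set

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies systems of arbitrarily many linear equations and inequalities, to be solved in a fixed convex set $X\subset\mathbb R^n$, when each constraint has its own list of coefficients that may be perturbed. With no further assumption, all sufficiently small perturbations have solutions in a common compact subset of $X$ if and only if a Slater-type condition holds after some variables are set to zero and the constraints thereby made immune to perturbation are treated as exact. The same condition characterizes stable consistency, and an exact formula gives the distance to inconsistency, in each of four cases: all right-hand sides can be perturbed; $X$ is closed and all left-hand-side coefficients can be perturbed; $X$ is compact; or the affine images of $X$ are evenly convex, the left-hand-side coefficients are bounded and only finitely many right-hand sides are fixed. In general the characterization can fail, and deciding stable consistency is $\forall\mathbb R$-hard when $X$ is defined by linear equations and one three-dimensional second-order cone constraint.

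**Key words** Stability, linear semi-infinite systems, partial perturbations, distance to inconsistency, evenly convex sets

## 1 Introduction

Let $X\subset\mathbb R^n$ be a nonempty set which is known exactly, and let
$$\sigma=\{a_t'x\ge b_t,\ t\in W;\ a_t'x=b_t,\ t\in E\}$$
be a nominal system. The index sets are disjoint and of any cardinality, and $T:=W\cup E\neq\emptyset$. We write $F^X$ for the set of solutions of $\sigma$ in $X$, and call $\sigma$ *consistent* when $F^X\ne\emptyset$.

For each $t\in T$, a possibly empty set $\mathcal P(t)\subset\{1,\dots,n+1\}$ lists the components of $(a_t,b_t)$ which are subject to error. A system $\sigma_1=\{c_t'x\ge d_t,\ t\in W;\ c_t'x=d_t,\ t\in E\}$ is *admissible* if each $(c_t,d_t)$ agrees with $(a_t,b_t)$ outside $\mathcal P(t)$. Its solution set in $X$ is $F_1^X$, and the size of the perturbation is
$$d(\sigma_1,\sigma):=\sup_{t\in T}\|(c_t,d_t)-(a_t,b_t)\|_\infty .$$
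The *distance to inconsistency* is
$$\rho:=\inf\{d(\sigma_1,\sigma)\mid \sigma_1\text{ admissible},\ F_1^X=\emptyset\}\in[0,+\infty].$$
We say that $\sigma$ is *$\mathcal P$-stably consistent* if $\rho>0$. It is *compactly $\mathcal P$-stably consistent* if one compact subset of $X$ meets $F_1^X$ for every admissible $\sigma_1$ close enough to $\sigma$. For closed $X$, this adds the requirement that the perturbed solution sets do not escape to infinity.

The model is due to Amaya and Goberna [2]. They treated perturbations of all the coefficients and perturbations of the right-hand side (RHS), extending the theory of [11], where $X=\mathbb R^n$ and $E=\emptyset$. For systems with equations, their necessary conditions and their sufficient conditions yield a characterization in two cases: $X=\mathbb R^n$ with bounded coefficients, and $X=\mathbb R^n_+$ with finitely many equations and no inequalities [2, Corollaries 1 and 2]. They left open, even for $X=\mathbb R^n$ and $E=\emptyset$, the case in which
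$$T^0:=\{t\in T\mid n+1\notin\mathcal P(t)\}$$
is nonempty. This case arises, for instance, when a balance equation has uncertain coefficients and an RHS which is exactly zero.

Our main result, Proposition 3, characterizes compact $\mathcal P$-stable consistency for every convex $X$, every $\sigma$ and every $\mathcal P$. The condition is that the system become regular, in a Slater sense, when a suitable set of variables is fixed at zero. There is then a least such set, and it is found in at most $n+1$ reduction steps. The same condition characterizes $\mathcal P$-stable consistency when $X$ is convex and any one of the following hypotheses holds:

- **(H1)** $\mathcal P(t)=\emptyset$ for all $t\in T^0$.
- **(H2)** $X$ is closed and, for each $t\in T^0$, $\mathcal P(t)$ is $\emptyset$ or $\{1,\dots,n\}$.
- **(H3)** Every affine image of $X$ is evenly convex (e.g., $X$ is a polyhedron or is relatively open), $T^0$ is finite, and $\{a_t,\ t\in T\}$ is bounded.
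- **(H4)** $X$ is compact.
- **(H5)** $X$ is closed and $F^X$ is bounded.

Hypothesis (H1) alone covers both kinds of perturbations in [2], for every convex $X$ and without boundedness. Under any of (H1)–(H4) we also obtain an exact formula for $\rho$. We do not characterize $\mathcal P$-stable consistency when all five hypotheses fail. We show instead that the condition on $X$ in (H3) is the weakest possible affinely invariant one, and that the general problem is as hard as deciding whether a system of real polynomial equations has no solution.

For perturbations which reach every RHS, the link between regularity and stability goes back to Robinson [18]; see also [1], [8] and [13] for exact constraint sets and convex systems. Distances to ill-posedness under perturbation of all the coefficients were computed in [5] and [6] for semi-infinite systems in $\mathbb R^n$, and in [10] for conic systems on a closed convex ground set. Perturbations of the whole left-hand side of continuous inequality systems are studied in [7]. Peña [17] and Lewis [16] allow structured perturbations, but measure the loss of solvability for *all* right-hand sides, which is a different property.

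The closest antecedents of our formula for $\rho$ belong to interval analysis and robust optimization. If $T$ is finite and $X$ consists of sign constraints, the formula follows from the strong solvability theorem of Hladík [12], which extends those of Rohn [20] and of Rohn and Kreslová [21]. For compact $X$, the exchange of quantifiers behind it is essentially that of Ben-Tal and Nemirovski [3]. Our concern is with infinite systems and general convex sets, where this exchange can fail. The reduction procedure borrows the idea of facial reduction from Borwein and Wolkowicz [4].

Section 2 fixes the notation and proves four lemmas. Section 3 computes the distance to inconsistency, Section 4 characterizes stable consistency, and Section 5 proves the hardness result.

## 2 Preliminaries

Given $x\in\mathbb R^n$, we put $x_{n+1}:=-1$, $\hat x:=(x,-1)$, and
$$f_t(x):=a_t'x-b_t,\qquad p_t(x):=\sum_{j\in\mathcal P(t)}|x_j|.$$
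The residuals $f_t^1(x):=c_t'x-d_t$ of an admissible system with $d(\sigma_1,\sigma)\le\varepsilon$ satisfy
$$|f_t^1(x)-f_t(x)|\le\varepsilon p_t(x).\tag{1}$$
As in [2], $\Delta$ is the set of functions $\delta:T\to\{-1,1\}$ which equal $1$ on $W$. We adopt the convention $\inf\emptyset=+\infty$.

Two separation theorems will be needed. Nonempty convex sets at positive distance can be strongly separated [19, Theorem 11.4]. The same is true of nonempty disjoint closed convex sets with no common direction of recession [19, Corollary 11.4.1].

The first lemma isolates the sign argument underlying [20] and [2, Proposition 2]. The second is a standard variant of the alternative theorem in [9].

**Lemma 1** *Let $Y$ be a nonempty convex set and let $h_t$, $t\in S$, be any family of affine functions. If for every $\delta\in\{-1,1\}^S$ some $x\in Y$ satisfies $\delta_th_t(x)\ge0$ for all $t\in S$, then the functions $h_t$ have a common zero in $Y$.*

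**Proof:** It suffices to treat a finite subfamily $h_1,\dots,h_m$ with the same linear span. We use induction on $m$, the case $m=0$ being trivial. Any signs prescribed for $h_1,\dots,h_{m-1}$ are realized by a point of $Y$ with $h_m\ge0$ and by another with $h_m\le0$. Hence they are realized by a point with $h_m=0$ on the segment joining the two. Now apply the induction hypothesis to $Y\cap\{h_m=0\}$. $\square$

**Lemma 2** *Let $Y$ be a nonempty convex set, $g_1,\dots,g_k$ finite concave functions on $Y$, and $h_1,\dots,h_l$ affine functions. Suppose that no nonzero $(\lambda,\mu)\in\mathbb R^k_+\times\mathbb R^l$ satisfies $\sum_i\lambda_ig_i+\sum_j\mu_jh_j\le0$ on $Y$. Then, for each $\delta\in\{-1,1\}^l$, all the functions $g_i$ and $\delta_jh_j$ are positive at some common point of $Y$.*

**Proof:** We may assume $k+l\ge1$. The set $\{(g(x)-s,h(x))\mid x\in Y,\ s\in\mathbb R^k_+\}$ is convex. If the origin were not in its interior, a nonzero linear functional would be nonpositive on it, and this functional would be a pair $(\lambda,\mu)$ of the excluded kind. So the set contains $\eta(1,\dots,1,\delta)$ for small $\eta>0$. $\square$

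A set is *evenly convex* if it is an intersection of open halfspaces; see [14] and [15] for the separation properties and the projections of such sets. We call a convex set $X$ *totally evenly convex* if all its affine images are evenly convex. Equivalently, whenever $\varphi:\mathbb R^n\to\mathbb R^m$ is affine and $0_m\notin\varphi(X)$, some linear functional is negative on $\varphi(X)$. Polyhedra and compact convex sets have this property because their affine images are closed. Relatively open convex sets have it because their affine images are relatively open.

**Lemma 3** *Let $X$ be totally evenly convex, and let $h_1,\dots,h_m$ be affine functions which are not simultaneously nonnegative at any point of $X$. Then there exists $\mu\in\mathbb R^m_+$ such that $\sum_i\mu_ih_i<0$ on $X$.*

**Proof:** Total even convexity is clearly preserved by affine maps. We claim that it is also preserved by adding a ray. An affine image of such a sum has the form $Z+\mathbb R_+e$, with $Z$ totally evenly convex. Assuming that $0\notin Z+\mathbb R_+e$, we must find a linear functional which is negative on this set.

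If $Z\cap\mathbb Re=\emptyset$, let $\Pi$ be the orthogonal projection onto $e^\perp$. Some $w$ is negative on $\Pi Z$, and $\Pi w$ is the required functional. Otherwise $se\in Z$ for some $s$, and necessarily $s>0$. Since $0\notin Z$, some $w$ is negative on $Z$. Then $w'e<0$, so $w$ is negative on $Z+\mathbb R_+e$. This proves the claim.

It follows that $h(X)-\mathbb R^m_+$ is totally evenly convex. It does not contain the origin, so some $\mu$ is negative on it, and this forces $\mu\in\mathbb R^m_+$. $\square$

We now introduce the concepts needed for the main results, assuming that $X$ is convex. For $\delta\in\Delta$ and $\varepsilon\ge0$, consider the convex set
$$R(\delta,\varepsilon):=\{x\in X\mid \delta_tf_t(x)\ge\varepsilon p_t(x),\ t\in T\}.$$
The *margin* of $\sigma$ is
$$r:=\sup\{\varepsilon\ge0\mid R(\delta,\varepsilon)\neq\emptyset\text{ for all }\delta\in\Delta\},$$
with $r:=0$ if there is no such $\varepsilon$.

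We call $\sigma$ *regular on* a convex set $Y$ if $E$ is finite and, for each $\delta\in\Delta$, some $x^\delta\in Y$ satisfies $\inf_{t\in T}\delta_tf_t(x^\delta)>0$. This is a form of Robinson's regularity condition. If $E=\emptyset$, it says that $Y$ contains a strong Slater point. The definition applies to subsystems too, the empty system being regular on every nonempty set.

Let $D:=\{x\in X\mid\inf_{t\in W}f_t(x)>-\infty\}$. For $J\subset\{1,\dots,n+1\}$ define
$$T_J:=\{t\in T\mid\mathcal P(t)\subset J\},$$
$$X_J:=\{x\in D\mid x_j=0,\ j\in J;\ f_t(x)\ge0,\ t\in W\cap T_J;\ f_t(x)=0,\ t\in E\cap T_J\}.$$
The sets $X_J$ are convex and decrease as $J$ grows, and $X_J=\emptyset$ if $n+1\in J$. On $X_J$, admissible perturbations have no effect on the constraints indexed by $T_J$. We say that $J$ is *regularizing* if the subsystem indexed by $T\setminus T_J$ is regular on $X_J$.

Finally, we split $T$ into *blocks*. Each index of $E$ is a block by itself, and the indices of $W$ with the same set $\mathcal P(t)$ form one block. Thus $W$ contains finitely many blocks. For a block $B$, we write $\mathcal P(B)$ and $p_B$ for the common values of $\mathcal P(t)$ and $p_t$, and we put $g_B:=\inf_{t\in B}f_t$. This function is finite and concave on $D$.

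A *multiplier at $J$* is a nonzero, finitely supported family $(\lambda_B)$, indexed by the blocks $B\subset T\setminus T_J$, such that $\lambda_B\ge0$ for $B\subset W$ and
$$\sum_B\lambda_Bg_B(x)\le0\quad\text{for all }x\in X_J.\tag{2}$$

**Lemma 4** *Let $X$ be convex and $X_J\ne\emptyset$.*

*(i) If there is no multiplier at $J$, then $J$ is regularizing.*

*(ii) If $\lambda$ is a multiplier at $J$ and $L\supset J$ is regularizing, then $\mathcal P(B)\subset L$ whenever $\lambda_B\ne0$.*

**Proof:** (i) A linear dependence among the functions $f_t$, $t\in E\setminus T_J$, would be a multiplier. So $E\setminus T_J$ is finite, and Lemma 2 applies on $X_J$.

(ii) By regularity, there is $x\in X_L\subset X_J$ such that $\lambda_Bg_B(x)>0$ for every block $B\subset T\setminus T_L$ with $\lambda_B\neq0$. The blocks contained in $T_L$ contribute nonnegative terms to (2) at $x$. Hence $\lambda_B=0$ for every block outside $T_L$. $\square$

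## 3 Distance to inconsistency

**Proposition 1** *If $X$ is convex, then $r\le\rho$. If, in addition, one of (H1)–(H4) holds, then $\rho=r$.*

**Proof:** Suppose that all the sets $R(\delta,\varepsilon)$ are nonempty, and let $\sigma_1$ be admissible with $d(\sigma_1,\sigma)\le\varepsilon$. By (1), the points of $R(\delta,\varepsilon)$ satisfy $\delta_tf^1_t\ge0$ for all $t$. Lemma 1, applied on $\{x\in X\mid f_t^1(x)\ge0,\ t\in W\}$, gives $F_1^X\ne\emptyset$. Thus $r\le\rho$.

For the converse, let $\varepsilon>r$ and $\eta>0$. We shall construct an inconsistent admissible system at distance at most $\varepsilon+\eta$.

Choose $\delta$ with $R(\delta,\varepsilon)=\emptyset$. An inconsistent perturbation of $\{\delta_tf_t\ge0,\ t\in T\}$ gives an inconsistent perturbation of $\sigma$ of the same size, by restoring the signs and the equations. The hypotheses (H1)–(H4) pass to this inequality system. So we may assume that $E=\emptyset$ and that
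$$\text{no }x\in X\text{ satisfies }f_t(x)\ge\varepsilon p_t(x)\text{ for all }t\in T.\tag{3}$$

Let $U_t\subset\mathbb R^{n+1}$ be the finite set of vectors with components $\pm\varepsilon$ on $\mathcal P(t)$ and $0$ elsewhere, and write $U_B$ for its common value on a block $B$. Then $\min_{u\in U_t}u'\hat x=-\varepsilon p_t(x)$. Put
$$T^1:=T\setminus T^0,\qquad K:=\{x\in\mathbb R^n\mid f_t(x)\ge\varepsilon p_t(x),\ t\in T^0\}.$$

We first perturb the constraints in $T^1$. We claim that there are $u_t\in\operatorname{conv}U_t$, $t\in T^1$, such that
$$\text{no }x\in X\cap K\text{ satisfies }\inf_{t\in T^1}\big(f_t(x)+u_t'\hat x\big)>0.\tag{4}$$
Any point violating (4) lies in $D\cap K$. So we can take $u_t=0$ if $D\cap K=\emptyset$.

Otherwise, consider the finitely many concave functions $g_B(x)+u'\hat x$, with $B\subset T^1$ and $u\in U_B$. By (3), they are never simultaneously positive on $D\cap K$. By Lemma 2, some combination of them with weights $\lambda_{B,u}\ge0$, not all zero, is nonpositive on $D\cap K$. Let $\lambda_B:=\sum_u\lambda_{B,u}$, and choose $u_B\in\operatorname{conv}U_B$ with $\lambda_Bu_B=\sum_u\lambda_{B,u}u$. Then
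$$\sum_B\lambda_B\big(g_B(x)+u_B'\hat x\big)\le0\quad\text{on }D\cap K,$$
and (4) holds with $u_t:=u_B$ for $t\in B$.

Replace the constraint of index $t\in T^1$ with $f_t(x)+u_t'\hat x\ge\eta$. This is an admissible change of size at most $\varepsilon+\eta$. Let $G\subset\mathbb R^n$ be the closed convex set defined by these new constraints. By (4), $G\cap X\cap K=\emptyset$. It remains to perturb the constraints in $T^0$.

*Case (H1).* Here $K$ is the solution set of the constraints in $T^0$, so the system is already inconsistent.

*Case (H2).* Let $Y$ be the set of points of $G\cap X$ which satisfy the constraints with $\mathcal P(t)=\emptyset$, and let $S$ consist of the remaining indices of $T^0$. Define
$$M:=\{(x,s)\in Y\times\mathbb R\mid s\le f_t(x),\ t\in S\},\qquad Q_\alpha:=\{(x,s)\mid s\ge\alpha\|x\|_1\}.$$
The set $M$ is closed and convex. It misses $Q_\varepsilon$, because $G\cap X\cap K=\emptyset$. We look for $v\in\mathbb R^n$ such that
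$$\|v\|_\infty\le\varepsilon+\eta\quad\text{and}\quad v'x+s<0\ \text{ for all }(x,s)\in M.\tag{5}$$
If $M=\emptyset$, take $v=0_n$. Suppose that $M\neq\emptyset$. A nonzero element of $Q_{\varepsilon+\eta}$ is interior to $Q_\varepsilon$, so every halfline with that direction enters $Q_\varepsilon$. Therefore the disjoint sets $M$ and $Q_{\varepsilon+\eta}$ have no common direction of recession.

Strong separation gives $(v,\beta)\neq0$ such that $v'x+\beta s$ is negative on $M$ and nonnegative on the cone $Q_{\varepsilon+\eta}$. The latter property gives $\|v\|_\infty\le\beta(\varepsilon+\eta)$. Hence $\beta>0$, and dividing by $\beta$ yields (5).

Now replace the constraints in $S$ with $f_t(x)+v'x\ge0$. A solution $x\in X$ of the resulting system would give $(x,-v'x)\in M$, contradicting (5).

*Case (H3).* There is an affine function $h$ which is nonnegative on $G$ and negative on $X\cap K$. If either set is empty, a constant function will do. Otherwise, the functions $f_t(x)+u_t'\hat x$, $t\in T^1$, have a common Lipschitz constant, so they are all at least $\eta/2$ within some fixed positive distance of $G$. By (4), the two sets are then at positive distance, and strong separation provides $h$.

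Consequently, the finite system
$$\{h(x)\ge0;\ f_t(x)+u'\hat x\ge0,\ t\in T^0,\ u\in U_t\}$$
has no solution in $X$. Apply Lemma 3 and group the terms with the same $t$, as above. We obtain $\mu\ge0$, $\mu_t\ge0$ and $u_t\in\operatorname{conv}U_t$ such that
$$\mu h(x)+\sum_{t\in T^0}\mu_t\big(f_t(x)+u_t'\hat x\big)<0\quad\text{for all }x\in X.$$
Thus no point of $G\cap X$ satisfies all the perturbed constraints $f_t(x)+u_t'\hat x\ge0$, $t\in T^0$.

*Case (H4).* By compactness, (3) already holds for a finite subsystem. That subsystem satisfies (H3). We apply the whole construction to it and leave the other constraints unchanged. $\square$

Closedness and convexity of $X$ do not suffice for the equality, even for a single constraint.

**Example 1** The set
$$Z:=\{x\in\mathbb R^3\mid(1-x_2)^2\le x_1x_3,\ x_1\ge0,\ x_3\ge0\}$$
is a translated second-order cone. Its projection onto the first two coordinates is $Y=\{x_1>0\}\cup\{(0,1)\}$, which meets every line through the origin but does not contain the origin.

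Let $X=Z$, and let $\sigma$ be the single inequality $0_3'x\ge0$, with $\mathcal P(t)=\{1,2\}$. Every admissible inequality $u_1x_1+u_2x_2\ge0$ has a solution in $X$, so $\rho=+\infty$. However, $0\ge\varepsilon(|x_1|+|x_2|)$ has none if $\varepsilon>0$, so $r=0$.

The same happens for $n=2$ and $X=Y\cap[-2,2]^2$. Thus closedness cannot be dropped from (H2), nor compactness weakened to boundedness in (H4).

The finiteness and boundedness conditions in (H3) are needed even when $X=\mathbb R^n$ and $E=\emptyset$.

**Example 2** Let $X=\mathbb R^3$, and write $Z=\{x\mid w_s'x\ge\gamma_s,\ s\in S\}$ with bounded coefficients. Append these constraints, with $\mathcal P(s)=\emptyset$, to the inequality of Example 1. Then $\rho=+\infty$ and $r=0$, and the only part of (H3) which fails is the finiteness of $T^0$.

Alternatively, append the constraints $k(w_s'x-\gamma_s)\ge-1$, $(k,s)\in\mathbb N\times S$, with only the RHS perturbable. Their solution set remains $Z$ under all perturbations of size at most $1$. Then $\rho\ge1$ and $r=0$, and only the boundedness fails.

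The condition on $X$ in (H3) is optimal in the following sense.

**Proposition 2** *A convex set $X$ is totally evenly convex if and only if, in every affine coordinate system of $\mathbb R^n$, $\rho=r$ for all finite systems and all $\mathcal P$. If $X$ is not totally evenly convex, then in suitable coordinates there is a single inequality with $\rho=+\infty$ and $r=0$.*

**Proof:** By Proposition 1, only the last assertion needs proof. Let $\varphi$ be an affine map such that $0\notin\varphi(X)$ and no linear functional is negative on $\varphi(X)$. The affine manifold $N:=\varphi^{-1}(0)$ is nonempty, since otherwise some linear functional would equal $-1$ on $\varphi(\mathbb R^n)$. It misses $X$, so we can choose coordinates in which $N=\{x_1=\dots=x_k=0\}$, with $k\ge1$.

Consider the inequality $0_n'x\ge0$ with $\mathcal P(t)=\{1,\dots,k\}$. Since $X\cap N=\emptyset$, we have $r=0$. Each function $u_1x_1+\dots+u_kx_k$ vanishes on $N$, so it has the form $w'\varphi(x)$ and is nonnegative somewhere on $X$. Hence $\rho=+\infty$. $\square$

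## 4 Stable consistency

The following *reduction procedure* searches for a regularizing set. It starts with $J=\emptyset$.

1. If $X_J=\emptyset$, it stops and *fails*.
2. If $X_J\neq\emptyset$ and there is no multiplier at $J$, it stops and *succeeds*.
3. Otherwise it takes any multiplier $\lambda$ at $J$, replaces $J$ with $J^+:=J\cup\bigcup_{\lambda_B\ne0}\mathcal P(B)$, and returns to step 1.

Each replacement enlarges $J$, so there are at most $n+1$ of them.

**Proposition 3** *If $X$ is convex, then the following statements are equivalent, for arbitrary $\sigma$ and $\mathcal P$:*

*(i) $\sigma$ is compactly $\mathcal P$-stably consistent.*

*(ii) $r>0$.*

*(iii) There exists a regularizing set $J\subset\{1,\dots,n\}$.*

*(iv) The reduction procedure succeeds for some (equivalently, every) choice of multipliers.*

*In that case the procedure ends at the least regularizing set. If one of (H1)–(H5) holds, these statements are also equivalent to:*

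*(v) $\sigma$ is $\mathcal P$-stably consistent.*

**Proof:** (i) $\Rightarrow$ (ii). Let $C\subset X$ be the convex hull of the compact set given by (i). It is compact, and the distance to inconsistency relative to $C$ is positive. By Proposition 1 under (H4), the margin relative to $C$ is positive. That margin is at most $r$.

(ii) $\Rightarrow$ (iv), for every choice of multipliers. Fix $\varepsilon>0$ such that all the sets $R(\delta,\varepsilon)$ are nonempty, and observe that they lie in $D$. We prove by induction that, for each $J$ produced by the procedure and each $\delta\in\Delta$,
$$R_J(\delta):=\{x\in X_J\mid\delta_tf_t(x)\ge\varepsilon p_t(x),\ t\notin T_J\}\ne\emptyset.\tag{6}$$
This rules out failure.

For $J=\emptyset$, put $S:=E\cap T_\emptyset$. The convex set $\{x\in D\mid\delta_tf_t(x)\ge\varepsilon p_t(x),\ t\notin S\}$ contains $R(\tilde\delta,\varepsilon)$ for every $\tilde\delta\in\Delta$ which agrees with $\delta$ outside $S$. By Lemma 1, it contains a common zero of the functions $f_t$, $t\in S$. This point lies in $R_\emptyset(\delta)$.

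Assume now that (6) holds at $J$ for all $\delta$. Let $\lambda$ be the chosen multiplier, and let $A\subset T_{J^+}\setminus T_J$ be the union of the blocks with $\lambda_B\ne0$. Fix $\delta\in\Delta$. Since $R_{J^+}(\delta)$ does not depend on the values of $\delta$ on $A$, we may assume that $\delta_t=\operatorname{sign}\lambda_{\{t\}}$ for $t\in A\cap E$. Put
$$S:=(E\cap T_{J^+})\setminus(T_J\cup A),$$
$$Y:=\{x\in X_J\mid\delta_tf_t(x)\ge\varepsilon p_t(x),\ t\notin T_J\cup S\}.$$
The convex set $Y$ contains $R_J(\tilde\delta)$ whenever $\tilde\delta$ agrees with $\delta$ outside $S$. By Lemma 1, some $x\in Y$ satisfies $f_t(x)=0$ for all $t\in S$. For each block $B\subset A$ we have
$$\lambda_Bg_B(x)\ge\varepsilon|\lambda_B|\,p_B(x)\ge0.$$
Together with (2), this gives $g_B(x)=p_B(x)=0$ for all these blocks. Hence $x_j=0$ for all $j\in J^+$; in particular, $n+1\notin J^+$. Moreover, $x$ satisfies the equations indexed by $T_J$, $A$ and $S$, and it satisfies all the inequalities of $\sigma$ because $x\in Y$. Thus $x\in R_{J^+}(\delta)$, and the induction is complete.

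(iv) $\Rightarrow$ (iii). The final set of any successful run is regularizing, by Lemma 4(i). By Lemma 4(ii), every set produced in the run is contained in every regularizing set. So the final set is the least one.

(iii) $\Rightarrow$ (i). Regularity provides $\eta>0$ and finitely many points $x^\delta\in X_J$, one for each choice of signs on $E\setminus T_J$, such that $\delta_tf_t(x^\delta)\ge\eta$ for all $t\notin T_J$. Lemma 1, applied on $\{x\in X_J\mid f_t(x)\ge0,\ t\in W\}$, shows that $F^X\cap X_J\ne\emptyset$.

Fix any $\bar x\in F^X\cap X_J$. Let $C\subset X_J$ be the convex hull of $\bar x$ and the points $x^\delta$, and let $\mu:=\max_{x\in C}\|\hat x\|_1$. Given an admissible $\sigma_1$ with $\varepsilon:=d(\sigma_1,\sigma)\le\eta/\mu$, put
$$s:=\varepsilon\mu/\eta,\qquad C_s:=(1-s)\bar x+sC\subset C.$$
The constraints of $\sigma_1$ indexed by $T_J$ hold throughout $C$. For $t\notin T_J$, (1) gives
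$$\delta_tf_t^1\big((1-s)\bar x+sx^\delta\big)\ge s\eta-\varepsilon\mu=0.$$
Applying Lemma 1 on $\{x\in C_s\mid f^1_t(x)\ge0,\ t\in W\}$, we find a solution of $\sigma_1$ in $C_s$. This proves (i), and also the estimate
$$\operatorname{dist}(\bar x,F_1^X)\le\frac{\mu\operatorname{diam}C}{\eta}\,d(\sigma_1,\sigma).\tag{7}$$

Finally, (i) always implies (v). Under any of (H1)–(H4), (v) implies (ii) by Proposition 1. Suppose that (H5) and (v) hold but (i) fails. Then there are admissible systems $\sigma_k\to\sigma$ with solutions $x^k\in X$ such that $\|x^k\|\to\infty$. A cluster point $e$ of $x^k/\|x^k\|$ is a direction of recession of the closed convex set $X$. It satisfies $a_t'e\ge0$ for $t\in W$ and $a_t'e=0$ for $t\in E$. Hence the nonempty set $F^X$ is unbounded, contradicting (H5). $\square$

The least regularizing set also determines which solutions survive. We call $\bar x$ *persistent* if $\operatorname{dist}(\bar x,F_1^X)\to0$ as $\sigma_1\to\sigma$ through admissible systems.

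**Proposition 4** *Let $X$ be closed and convex. If there is no regularizing set, then no point is persistent. Otherwise, with $J$ the least regularizing set, the persistent points are exactly those of*
$$\{x\in F^X\mid x_j=0,\ j\in J\}.$$
*Each of them satisfies $\operatorname{dist}(x,F_1^X)\le\kappa\,d(\sigma_1,\sigma)$ for some constant $\kappa$ and all admissible $\sigma_1$ near $\sigma$.*

**Proof:** The displayed set is $F^X\cap X_J$, so its points satisfy (7) and are persistent.

Conversely, let $\bar x$ be persistent, and let $N$ be any closed ball of positive radius centered at $\bar x$. Then $\sigma$ is compactly $\mathcal P$-stably consistent relative to $X\cap N$. By Proposition 3 and its proof, there are a regularizing set $L$ relative to $X\cap N$ and a solution of $\sigma$ in $(X\cap N)_L$.

Since $(X\cap N)_L\subset X_L$, the set $L$ is also regularizing relative to $X$. So $J$ exists and $J\subset L$, and therefore $N$ meets the displayed set. That set is closed and $N$ is arbitrary, so it contains $\bar x$. $\square$

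All $n+1$ reduction steps may be necessary.

**Example 3** Let $X=\mathbb R^n$, $E=\emptyset$, $W=\{0,\dots,n\}$ and $\mathcal P(t)=\{t+1\}$. Take $f_0=0$ and $f_t(x)=x_t$ for $t\ge1$. At $J=\{1,\dots,k\}$, with $0\le k\le n$, the multipliers are exactly the positive weights on the constraint of index $k$. So the procedure fails after $n+1$ replacements. Indeed, for every $\varepsilon>0$ the system
$$\{-\varepsilon x_1\ge0;\ x_t-\varepsilon x_{t+1}\ge0,\ 1\le t<n;\ x_n\ge\varepsilon\}$$
is inconsistent.

If the last constraint is deleted, the procedure succeeds with $J=\{1,\dots,n\}$. The system is then $\mathcal P$-stably consistent although it has no strong Slater point. The origin is the only persistent point of $F^X=\mathbb R_+^{n-1}\times\mathbb R$.

We now specialize Proposition 3 to the perturbations considered in [2] and to those of the left-hand side. Let $C(X):=\{(w,\gamma)\mid w'x\ge\gamma\text{ for all }x\in X\}$. In [2], $\sigma$ is called *G-consistent* if, for each $\delta\in\Delta$, the origin lies outside the closure of
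$$C(X)+\operatorname{conv}\{\delta_t(a_t,b_t),\ t\in T\}.\tag{8}$$

**Corollary 1** *Let $X$ be convex and $n+1\in\mathcal P(t)$ for all $t\in T$. Then $\sigma$ is $\mathcal P$-stably consistent if and only if it is regular on $X$. If, in addition, $X$ is closed and $\sigma$ is consistent, this holds if and only if $\sigma$ is G-consistent.*

**Proof:** Hypothesis (H1) holds, and $T_J=\emptyset$ for all $J\subset\{1,\dots,n\}$. So statement (iii) of Proposition 3 amounts to regularity on $D$, which is the same as regularity on $X$. If $\sigma$ is regular, then $(x^\delta,-1)$ strongly separates the origin from (8).

Conversely, let $X$ be closed, $\bar x\in F^X$, and $\sigma$ G-consistent. For each $\delta$, strong separation gives $z\in\mathbb R^{n+1}$ which is nonnegative on the cone $C(X)$ and satisfies $\inf_t\delta_t(a_t,b_t)'z>0$. For large $\mu$, the vector $z+\mu(\bar x,-1)$ has the same properties and is a positive multiple of some $(x^\delta,-1)$. Then $x^\delta\in X$ and $\inf_t\delta_tf_t(x^\delta)>0$. These points exclude any multiplier at $\emptyset$, so $\sigma$ is regular by Lemma 4(i). $\square$

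The separation argument in the last paragraph is that of [2, Proposition 2].

**Corollary 2** *Let $X$ be closed and convex and $\mathcal P(t)=\{1,\dots,n\}$ for all $t\in T$. Then $\sigma$ is $\mathcal P$-stably consistent if and only if $0_n\in F^X$ or $\sigma$ is regular on $X$.*

**Proof:** Hypothesis (H2) holds. The set $\{1,\dots,n\}$ is regularizing exactly when $0_n\in F^X$. For its proper subsets $J$ we have $T_J=\emptyset$, so one of them is regularizing exactly when $\sigma$ is regular on $X$. $\square$

## 5 Hardness of the general problem

The phenomenon of Example 1 can encode arbitrary polynomial equations. By a *quadratic system* we mean a finite system in real unknowns $\xi_1,\dots,\xi_N$, formed by rational affine equations $c'\xi=\gamma$ and equations $\xi_i\xi_j=\xi_k$. Any system of rational polynomial equations takes this form after auxiliary unknowns are introduced, and deciding solvability is complete for the existential theory of the reals (see [22]). A problem to which unsolvability reduces in polynomial time is called $\forall\mathbb R$-*hard*. Such a problem is in particular coNP-hard.

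**Proposition 5** *Deciding $\mathcal P$-stable consistency of finite rational systems with $|\mathcal P(t)|=2$ for all $t$ is $\forall\mathbb R$-hard in each of the following cases:*

*(i) $E=\emptyset$, and $X$ is defined by linear equations and one three-dimensional second-order cone constraint.*

*(ii) $W=\emptyset$, and $X$ is defined by linear constraints and one binary variable.*

**Proof:** Given a quadratic system, write $\pi=(v,\tilde v,h_1,h_2)\in\mathbb R^N\times\mathbb R^N\times\mathbb R^2$ and $H\pi:=(h_1,h_2)$. Let $A_1,\dots,A_m$ be the linear maps into $\mathbb R^2$ which send $\pi$ to the following pairs:

- $(v_i,h_1)$, $(\tilde v_i,h_2)$ and $(v_i+\tilde v_i,\ h_1+h_2)$, for $i=1,\dots,N$;
- $(c'v-\gamma h_1,\ h_2)$, for each equation $c'\xi=\gamma$;
- $(v_i+\tilde v_k,\ h_1+\tilde v_j)$, for each equation $\xi_i\xi_j=\xi_k$.

Consider the conditions
$$H\pi^1=(1,0),\quad H\pi^2=(0,1),\quad\det(A_t\pi^1,A_t\pi^2)=0,\quad t=1,\dots,m.\tag{9}$$
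For the first group of maps, they say that $\pi^1=(\xi,0_N,1,0)$ and $\pi^2=(0_N,\xi,0,1)$ for some $\xi$. The remaining determinants are then $c'\xi-\gamma$ and $\xi_i\xi_j-\xi_k$. Hence (9) is solvable if and only if the quadratic system is.

Let $Z\subset\mathbb R^2\times\mathbb R$ be a set whose projection onto $\mathbb R^2$ omits the origin but meets every line through it. With variables $z^1,\dots,z^m,y\in\mathbb R^2$ and $w\in\mathbb R$, define
$$X:=\Big\{(z,y,w)\ \Big|\ \sum_{t}A_t'z^t=H'y,\ (y,w)\in Z\Big\}.$$
Given $u_1,\dots,u_m\in\mathbb R^2$, consider the equations
$$u_t'z^t=0,\quad t=1,\dots,m.\tag{10}$$
By the choice of $Z$, they have no solution in $X$ if and only if $y$ vanishes on the linear subspace defined by (10) and $\sum_tA_t'z^t=H'y$. By linear algebra, this means that for $i=1,2$ there is an identity in $(z,y)$ of the form
$$y_i=(\pi^i)'\Big(H'y-\sum_tA_t'z^t\Big)+\sum_t\lambda^i_tu_t'z^t.$$
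Equivalently, $H\pi^1=(1,0)$, $H\pi^2=(0,1)$, and $A_t\pi^i=\lambda_t^iu_t$ for all $t$ and $i$.

Two vectors of $\mathbb R^2$ are multiples of a common vector exactly when their determinant vanishes. So (10) is inconsistent for some $u$ if and only if (9) is solvable. Moreover, the identities are impossible for $u=0$, because the image of $\pi^1$ under $(v_1,h_1)$ is nonzero. Hence $X\ne\emptyset$.

Let $\sigma$ consist of $m$ constraints with zero coefficients, and let $\mathcal P(t)$ be the two coordinates of $z^t$. The perturbed constraints are homogeneous in $u$, so the size of the perturbation is irrelevant.

For (ii), let the constraints be equations and take
$$Z=\{(y,w)\mid2w-1\le y_1\le1,\ 1-2w\le y_2\le1,\ w\in\{0,1\}\}.$$
Its projection consists of two adjacent sides of the square $[-1,1]^2$, so it has the required property. The admissible systems are precisely the systems (10).

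For (i), let the constraints be inequalities and take $Z$ as in Example 1. The admissible systems are $\{u_t'z^t\ge0,\ t=1,\dots,m\}$. Since $X$ is convex and each $u_t$ can be replaced with $-u_t$, Lemma 1 shows that they are all consistent if and only if all the systems (10) are.

In both cases, $\sigma$ is $\mathcal P$-stably consistent if and only if the quadratic system has no real solution. The construction takes polynomial time. $\square$
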